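# A short proof of Hayashi's two non-regular large deviation bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** Hayashi extended Bahadur's slope to non-regular families in two ways, one for interval estimation and one for point estimation, and bounded both through the limit of the relative Rényi entropies. We reprove the two bounds, and the criterion for their coincidence, from Hölder's inequality and elementary calculus. Neither Chernoff's formula nor Hoeffding's is assumed. The three cases of the point estimation bound come from one inequality, which holds for every straight line above the limiting entropy.

## 1. Introduction

In a regular family, Fisher information limits how fast the error probability of an estimator can decay. Bahadur's proof of this fact uses the Kullback–Leibler divergence, which may be infinite when the support moves with the parameter. Hayashi (2002, 2006) therefore worked with the relative Rényi entropies
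$$
I^s(p\|q):=-\log\int p^s q^{1-s}\,d\omega,\qquad 0<s<1 .
$$
He defined two slopes $\alpha_1(\theta)$ and $\alpha_2(\theta)$, bounded them from above, and determined when the two bounds agree. These results are Theorems 1–3 below.

The only earlier proof we know is Hayashi's, which is the same in both of his papers. It imports the formulas of Chernoff (1952) and Hoeffding (1965) for simple hypothesis testing. Hoeffding's formula expresses one error exponent as a Legendre-type transform of $I^s$, and a separate lemma is needed to invert this transform. The bound on $\alpha_2(\theta)$ then comes from comparing two regions in the plane of exponents, with a separation argument in one of three cases.

We stay with the function $s\mapsto I^s$ throughout, so there is no transform to invert. The proof has two steps.

1. If a test has error exponents $x$ and $y$, the line $sx+(1-s)y$ cannot stay uniformly above $I^s$. We prove this by applying Hölder's inequality on the acceptance region and on its complement. No limit theorem or tilted distribution is needed, and the supports may differ.
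2. Consequently, each line $sa+(1-s)b$ above the limiting entropy gives $\alpha_2(\theta)\le(a^{1/\kappa}+b^{1/\kappa})^\kappa$, where $\kappa$ is the order of the entropy. Hayashi's three expressions are obtained by taking a tangent line.

Several ingredients are due to others. The reduction from estimation to a two-point test was used by Sievers (1978), and its version with two unequal error bars is Hayashi's. The statement of the first step is the converse half of the Chernoff–Hoeffding theory. Reading two error exponents as the end values of a tangent line goes back to Shannon, Gallager and Berlekamp (1967), and our tangent for $\kappa<1$ is an explicit dual form of Hayashi's separating line.

Our proof of the first step also has predecessors. Bagdasarov and Ostrovskii (1996) and Theodosopoulos (2005) bound tails from below by comparing a generating function at three arguments. Watanabe and Hayashi (2014) derive Hoeffding's converse from the monotonicity of the relative Rényi entropy, a form of Hölder's inequality, applied to a tilted family. The shortening here comes from splitting the integral along the test itself and from a choice of $s$ that removes all boundary cases.

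Section 2 recalls the regular case, Section 3 states the theorems, and Section 4 proves them. The Appendix contains a continuity lemma, which is not needed for location shift families.

## 2. Bahadur theory

Let $\{p_\theta\mid\theta\in\Theta\}$ be densities with respect to a measure $d\omega$, where $\Theta\subset\mathbb R$ is an open interval. For an estimator $\vec T=\{T_n\}$ based on $n$ i.i.d. observations, put
$$
\beta(\vec T,\theta,\epsilon):=\liminf_{n\to\infty}\frac{-1}{n}\log p_\theta^n\{|T_n-\theta|\ge\epsilon\}. \tag{1}
$$
Bahadur (1960, 1967) showed that a weakly consistent estimator satisfies $\beta(\vec T,\theta,\epsilon)\le D(p_{\theta'}\|p_\theta)$ whenever $|\theta'-\theta|>\epsilon$, where $D$ is the Kullback–Leibler divergence. In a regular family with Fisher information $J_\theta$, this gives
$$
\beta(\vec T,\theta,\epsilon)\le\tfrac12J_\theta\epsilon^2+o(\epsilon^2).
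$$
Under further conditions the maximum likelihood estimator attains the right side (Fu, 1973). It then makes no difference to the slope whether the estimator may depend on $\epsilon$, as in interval estimation, or must serve for all $\epsilon$, as in point estimation. Of this section, only definition (1) is used in the proofs.

## 3. Upper bounds

As in Hayashi (2006), the scale $\epsilon^2$ is replaced by a positive function $g(\epsilon)$ that decreases to $0$ as $\epsilon\to+0$. It is chosen so that
$$
I^s(p_t\|p_{t+\epsilon})=O(g(\epsilon))\qquad(t\in\Theta), \tag{2}
$$
and its order $\kappa>0$ is defined by
$$
\lim_{\epsilon\to+0}\frac{g(x\epsilon)}{g(\epsilon)}=x^\kappa\qquad(x>0). \tag{3}
$$
Fix $\theta$, and write
$$
B(\vec T,\epsilon):=\inf_{|\theta'-\theta|\le\epsilon}\beta(\vec T,\theta',\epsilon). \tag{4}
$$
The slopes for interval estimation and for point estimation are
$$
\alpha_1(\theta):=\limsup_{\epsilon\to+0}\,\sup_{\vec T}\frac{B(\vec T,\epsilon)}{g(\epsilon)},
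\qquad
\alpha_2(\theta):=\sup_{\vec T}\,\liminf_{\epsilon\to+0}\frac{B(\vec T,\epsilon)}{g(\epsilon)} .
$$
The suprema run over all estimators, consistent or not. The bounds involve the finite limits
$$
I^s_{g,t}:=\lim_{\epsilon\to+0}\frac{I^s(p_{t-\epsilon/2}\|p_{t+\epsilon/2})}{g(\epsilon)}. \tag{5}
$$

**Theorem 1.** *If the convergence (5) at $t=\theta$ is uniform in $s\in(0,1)$, then*
$$
\alpha_1(\theta)\le\overline\alpha_1(\theta):=2^\kappa\sup_{0<s<1}I^s_{g,\theta}.
$$

For $\kappa\ne1$, put $\rho:=1/(1-\kappa)$ and $N(s):=(s^\rho+(1-s)^\rho)^{1/\rho}$. The weight in Hayashi's second bound is then
$$
\frac{\bigl(s^{\frac1{\kappa-1}}+(1-s)^{\frac1{\kappa-1}}\bigr)^{\kappa-1}}{s(1-s)}=\frac1{N(s)} .
$$

**Theorem 2.** *If the convergence (5) is uniform in $s\in(0,1)$ and in $t$ on compact sets, then*
$$
\alpha_2(\theta)\le\overline\alpha_2(\theta):=
\begin{cases}
\sup_{0<s<1}I^s_{g,\theta}/N(s), & \kappa<1,\\[2pt]
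2I^{1/2}_{g,\theta}, & \kappa=1,\\[2pt]
\inf_{0<s<1}I^s_{g,\theta}/N(s), & \kappa>1 .
\end{cases}
$$

**Theorem 3.** *We have $\overline\alpha_1(\theta)\ge\overline\alpha_2(\theta)$, with equality exactly when both sides equal $2^\kappa I^{1/2}_{g,\theta}$. For $\kappa\le1$, equality is equivalent to the single condition $\overline\alpha_1(\theta)=2^\kappa I^{1/2}_{g,\theta}$.*

In a regular family, $g(\epsilon)=\epsilon^2$ and $I^s_{g,\theta}=J_\theta s(1-s)/2$, so both bounds are $J_\theta/2$. For shifts of the standard exponential density, $g(\epsilon)=\epsilon$ and $I^s_{g,\theta}=s$, so the bounds are $2$ and $1$.

*Remark.* Hayashi prints (1) with $>\epsilon$ in place of $\ge\epsilon$. This needs correction, because the constant estimator $T_n\equiv\theta$ would then make (4) infinite. His proof treats the two one-sided error events as covering the sample space, which is what (1) ensures.

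The strict inequality can be kept in either of two ways. For estimators with $T_n\ne\theta$ almost surely, the proofs below apply unchanged. For arbitrary estimators, one may widen the window in (4) to $|\theta'-\theta|\le\lambda\epsilon$ with any fixed $\lambda>1$. The resulting infimum is at most $B(\vec T,\lambda'\epsilon)$ for every $\lambda'\in(1,\lambda]$, so the same bounds follow from (3) as $\lambda'\to1$. In particular, the printed bounds hold for shift-equivariant estimators in a location shift family, where the window plays no role.

## 4. Proofs of upper bounds

We begin with the one fact about hypothesis testing that is needed.

**Lemma 1.** *Let $p,q$ be densities and let $x,y$ be real numbers. Suppose that there are events $A_n$ with $p^n(A_n^c)\le e^{-nx}$ and $q^n(A_n)\le e^{-ny}$ for all large $n$. Then*
$$
\inf_{0<s<1}\{sx+(1-s)y-I^s(p\|q)\}\le0 .
$$

*Proof.* Let $\psi(s)$ be the expression in braces. If $p$ and $q$ are mutually singular, then $\psi=-\infty$. Otherwise $\psi$ is finite, and it is differentiable on $(0,1)$ by differentiation under the integral sign.

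Put $P:=e^{nx}p^n$ and $Q:=e^{ny}q^n$. For large $n$,
$$
\int P^sQ^{1-s}=e^{n\psi(s)},\qquad \int_{A_n^c}P\le1,\qquad \int_{A_n}Q\le1 .
$$
For $0<u<s<v<1$, we have the two factorizations
$$
P^sQ^{1-s}=\bigl(P^uQ^{1-u}\bigr)^{\frac{1-s}{1-u}}P^{\frac{s-u}{1-u}}
=\bigl(P^vQ^{1-v}\bigr)^{\frac sv}Q^{\frac{v-s}{v}} .
$$
Applying Hölder's inequality to the first on $A_n^c$ and to the second on $A_n$, we obtain
$$
e^{n\psi(s)}\le e^{n\frac{1-s}{1-u}\psi(u)}+e^{n\frac sv\psi(v)} . \tag{6}
$$

Suppose that $\inf\psi>0$. Then $\phi(s):=\psi(s)/\sqrt{s(1-s)}$ tends to infinity at both ends of $(0,1)$. Choose $s$ to minimize it, so that $\phi(s)>0$ and $\phi'(s)=0$. At this point the functions
$$
\frac{\psi(s)}{1-s}=\phi(s)\sqrt{\frac s{1-s}},\qquad
\frac{\psi(s)}{s}=\phi(s)\sqrt{\frac{1-s}s}
$$
have positive and negative derivative, respectively. Hence, for $u<s<v$ close to $s$, both $\frac{1-s}{1-u}\psi(u)$ and $\frac sv\psi(v)$ are less than $\psi(s)$. This contradicts (6) for large $n$. ∎

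Given an estimator, take $A_n=\{T_n<\theta\}$. Under $p_{\theta-\epsilon_1}$, the event $A_n^c$ forces an error of at least $\epsilon_1$. Under $p_{\theta+\epsilon_2}$, the event $A_n$ forces an error of at least $\epsilon_2$. Thus, whenever $x<B(\vec T,\epsilon_1)$ and $y<B(\vec T,\epsilon_2)$, Lemma 1 gives
$$
\inf_{0<s<1}\{sx+(1-s)y-I^s(p_{\theta-\epsilon_1}\|p_{\theta+\epsilon_2})\}\le0 . \tag{7}
$$

From now on we write $I(s):=I^s_{g,\theta}$ and drop $\theta$ from the slopes and their bounds. By Hölder's inequality, $I^s(p\|q)$ is nonnegative and concave in $s$. So is the limit $I$, which therefore extends continuously to $[0,1]$.

*Proof of Theorem 1.* Taking $\epsilon_1=\epsilon_2=\epsilon$ and $x=y$ in (7), we get
$$
\sup_{\vec T}B(\vec T,\epsilon)\le\sup_{0<s<1}I^s(p_{\theta-\epsilon}\|p_{\theta+\epsilon})
=g(2\epsilon)\Bigl(\sup_{0<s<1}I(s)+o(1)\Bigr).
$$
Divide by $g(\epsilon)$ and use (3). ∎

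*Proof of Theorem 2.* We first show that, for every $\kappa>0$,
$$
I(s)\le sa+(1-s)b\ \text{ on }[0,1]
\quad\Longrightarrow\quad
\alpha_2\le c:=\bigl(a^{1/\kappa}+b^{1/\kappa}\bigr)^\kappa . \tag{8}
$$
Here $a,b\ge0$ because $I\ge0$, and by raising the line slightly we may assume $a,b>0$. Then $a=c\eta^\kappa$ and $b=c(1-\eta)^\kappa$ for some $\eta\in(0,1)$.

Suppose that some estimator has $\liminf B(\vec T,\epsilon)/g(\epsilon)>c$. By (3), there is a $\delta>0$ such that, for small $\epsilon$,
$$
x:=(a+2\delta)g(\epsilon)<B(\vec T,\eta\epsilon),\qquad
y:=(b+2\delta)g(\epsilon)<B(\vec T,(1-\eta)\epsilon).
$$
The points $\theta-\eta\epsilon$ and $\theta+(1-\eta)\epsilon$ are $\epsilon$ apart, and their midpoint tends to $\theta$. Hence, for small $\epsilon$ and all $s\in(0,1)$,
$$
I^s(p_{\theta-\eta\epsilon}\|p_{\theta+(1-\eta)\epsilon})\le(I(s)+\delta)g(\epsilon)\le sx+(1-s)y-\delta g(\epsilon).
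$$
The first inequality is just the uniformity of (5) for a location shift family, and it is Lemma 2 of the Appendix in general. This contradicts (7), and (8) follows.

It remains to choose the line. When $\kappa\ge1$, take a supporting line of the concave function $I$ at $s\in(0,1)$, so that $sa+(1-s)b=I(s)$. For $\kappa=1$, the choice $s=\frac12$ gives $c=2I(\frac12)$. For $\kappa>1$ and any $s$, Hölder's inequality gives
$$
c\le\bigl(sa+(1-s)b\bigr)\Bigl(s^{-\frac1{\kappa-1}}+(1-s)^{-\frac1{\kappa-1}}\Bigr)^{\kappa-1}=\frac{I(s)}{N(s)} .
$$

When $\kappa<1$, we have $\rho>1$, so $N$ is positive and differentiable on $[0,1]$. Let $s_0\in[0,1]$ maximize $I/N$. Then $I\le\overline\alpha_2N$, with equality at $s_0$. Let $\ell$ be the tangent line of $\overline\alpha_2N$ at $s_0$. The concave function $I-\ell$ vanishes at $s_0$ and is at most $o(|s-s_0|)$ nearby, so it is nowhere positive. The end values of $\ell$ are
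$$
a=\overline\alpha_2\Bigl(\frac{s_0}{N(s_0)}\Bigr)^{\rho-1},\qquad
b=\overline\alpha_2\Bigl(\frac{1-s_0}{N(s_0)}\Bigr)^{\rho-1}.
$$
Since $\rho-1=\kappa\rho$, they give $c=\overline\alpha_2$. ∎

*Proof of Theorem 3.* Put $m:=2^\kappa I(\frac12)$, and note that $N(\frac12)=2^{-\kappa}$. For $\kappa\ge1$, the definitions give $\overline\alpha_2\le m\le\overline\alpha_1$, with $\overline\alpha_2=m$ when $\kappa=1$. This proves the assertions in that range.

For $\kappa<1$, the function $N$ has its unique minimum at $\frac12$. With $s_0\in[0,1]$ maximizing $I/N$, we have
$$
0\le m\le\overline\alpha_2=\frac{I(s_0)}{N(s_0)}\le2^\kappa I(s_0)\le\overline\alpha_1 .
$$
If $\overline\alpha_1=m$, both bounds therefore equal $m$. Conversely, $\overline\alpha_1=\overline\alpha_2$ forces $s_0=\frac12$ or $I(s_0)=0$, and in either case $\overline\alpha_2=m$. ∎

## 5. Conclusion

Both of Hayashi's bounds follow from inequality (6), and both can be read from the lines above the graph of $I^s_{g,\theta}$. Interval estimation compares two equal error bars, so its bound is the value of $(a^{1/\kappa}+b^{1/\kappa})^\kappa$ on the lowest horizontal line. A point estimator must also handle unequal error bars, so every line is available and the bound can be smaller. We have not revisited the rates of particular estimators in location shift families, for which see Section 5 of Hayashi (2006).

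## Appendix. Moving the midpoint

Hayashi's proof of Theorem 2 tests $\theta-\epsilon/2$ against $\theta+\epsilon/2$ with error bars $\eta\epsilon$ and $(1-\eta)\epsilon$. Unless $\eta=\frac12$, one of these points lies outside its window in (4). The pair must therefore be moved off centre, in his argument as well as in ours. The following lemma justifies this for a general family. Let $F(s,t,\epsilon)$ denote the quotient in (5).

**Lemma 2.** *Under the assumption of Theorem 2, let $\delta>0$. If $|t-\theta|$ and $\epsilon$ are small enough, then $F(s,t,\epsilon)\le I^s_{g,\theta}+\delta$ for all $s\in(0,1)$.*

*Proof.* By (2) and the inequality $\|p-q\|_1^2\le8I^{1/2}(p\|q)$, the map $t\mapsto p_t\in L^1$ is right-continuous. It therefore has at most countably many discontinuities. Fix $h>0$ such that $\theta\pm h/2$ are continuity points, and so small that
$$
|F(s,t,\epsilon)-I^s_{g,t}|\le\delta/4\qquad(0<s<1,\ |t-\theta|\le h,\ 0<\epsilon\le h).
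$$
Then $F(s,t,\epsilon)\le F(s,t,h)+\delta/2$ and $F(s,\theta,h)\le I^s_{g,\theta}+\delta/4$. It suffices to show that $F(s,t,h)\le F(s,\theta,h)+o(1)$ as $t\to\theta$, uniformly in $s$.

Write $p,q$ for $p_{\theta-h/2},p_{\theta+h/2}$, and $\tilde p,\tilde q$ for $p_{t-h/2},p_{t+h/2}$. On $S:=\{pq>0\}$, put $w:=\min\{1,\tilde p/p,\tilde q/q\}$. Then
$$
\int\tilde p^s\tilde q^{1-s}\ge\int_S w\,p^sq^{1-s}\ge\int p^sq^{1-s}-\int_S(1-w)(p+q).
$$
The last integral does not involve $s$. It tends to $0$ because $0\le w\le1$ and $w\to1$ in measure with respect to $(p+q)\,d\omega$ on $S$. Also $\int p^sq^{1-s}\ge\int\min\{p,q\}$, which is positive because $F(s,\theta,h)$ is finite. Taking logarithms completes the proof. ∎
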